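\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\avg}{avg}

\title{\textbf{The Radius of SDP-Exactness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

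\begin{document}
\maketitle

\begin{abstract} \noindent
The semidefinite relaxation of the nearest point problem is exact in a tube around
a smooth variety defined by quadrics. We ask how wide this tube is. For every
homogeneous variety, the relaxation is exact whenever the nearest point retains two
thirds of the squared norm of the data, and this constant is optimal. The radius
equals the reach for rank-one tensors, for all other Hermitian symmetric spaces, and
for high Veronese embeddings of any smooth projective variety. For arbitrary quadrics,
no polynomial-time algorithm succeeds on a tube that is wider by a factor
$1+\varepsilon$, unless ${\rm NP}={\rm RP}$.
\end{abstract}

\section{Introduction}

Let ${\bf f}$ be a tuple of polynomials of degree at most two, with real variety
$X\subset\RR^n$. We consider the \emph{Euclidean distance} (ED) problem with varying data $u\in\RR^n$:
\begin{equation}\label{eq:ed}
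\min_{y\in\RR^n}\ \|y-u\|^2\quad\text{subject to}\quad {\bf f}(y)=0 .
\end{equation}
Its Shor relaxation is the semidefinite program (SDP) in which $(1,y)(1,y)^T$ is replaced by a
positive semidefinite matrix. Cifuentes, Harris and Sturmfels \cite{CHS} introduced the
\emph{SDP-exact region} $\mathcal R^{ed}_{\bf f}$ of data $u$ for which this SDP solves
\eqref{eq:ed}. They described it as a bundle of convex sets over $X$ and studied the degree of its boundary.

In estimation problems, $u$ is a noisy measurement of a point on $X$. What matters then is
the radius of the largest tube around $X$ inside $\mathcal R^{ed}_{\bf f}$, since this is the amount of noise that
the SDP tolerates. Two things limit the radius. One is geometric: past the
\emph{reach} of $X$, nearest points need not be unique. The other is computational: problem
\eqref{eq:ed} is NP-hard. We show that the relaxation attains the first limit
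on large classes of varieties, and the second limit in the worst case.

\begin{example}[Rank-one tensors]\label{ex:tensors}
Let $X$ be the variety of tensors of order $d\ge2$ and rank at most one. They may be real or
complex, and general, symmetric or partially symmetric, with all sides of length at least two.
Problem \eqref{eq:ed} is NP-hard already for $d=3$ \cite{HL}. By Theorem~\ref{thm:sym}, the SDP solves it whenever
\[
\dist(u,X)^2\ <\ \frac{d}{3d-2}\,\|u\|^2 .
\]
For $d=3$ this allows a relative error of $65\%$, in any format. The constant is best possible:
under any weaker bound, some $u$ has two best rank-one approximations.
\end{example}

\begin{example}[Homogeneous varieties]
Let $X$ be the cone of highest weight vectors in an irreducible representation of a semisimple
group. Instances are decomposable skew tensors, pure spinors, traceless matrices of rank one, and
cones over flag varieties. By Theorem~\ref{thm:main}, the SDP is exact whenever
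$\dist(u,X)^2\le\frac13\|u\|^2$, whatever the group and the representation.
\end{example}

The closest earlier result is due to Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT}. They proved
that the relaxation is exact near every regular point, with a bound in terms of the Jacobian and
the Hessians of ${\bf f}$, and they applied this to rank-one tensors. Other aspects of exact regions are studied in
\cite{CRSW,Hen,LR,WK}. We know of no earlier radius that is uniform in the order and format of the tensors.
The reach of the real Segre and Veronese varieties was found by Kuriki and Takemura \cite{KT};
see also \cite{BE,CLR}. For products of qubits, the constant $2/3$ appears in \cite{BBK} as a fidelity above which
a local optimum is global. Those results do not concern semidefinite relaxations.

The paper has five further sections. Section~\ref{s:2} defines the radius and
bounds it by the norm of a quadratic map.
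Section~\ref{s:3} proves the two-thirds theorem for all homogeneous varieties. The dual certificate
is explicit, and it is built from the Casimir operator. The same computation shows that every
invariant K\"ahler metric on a flag manifold has positive holomorphic sectional curvature.

The next two sections show that the radius is exactly the reach. Theorem~\ref{thm:sym} does this for
Hermitian symmetric spaces. Theorem~\ref{thm:veronese} does it for an arbitrary smooth projective
variety, after a Veronese embedding of high degree.

Section~\ref{s:6} concerns arbitrary quadrics, for which the reach can be infinite.
Theorem~\ref{thm:hard} says that the radius is then a threshold of a different kind. Below it, the SDP removes all
the noise. Just above it, removing any fixed fraction of the noise is NP-hard under randomized reductions.

\section{Tubes in the SDP-Exact Region}\label{s:2}

Fix $x\in X$ and put $z=y-x$. We write $g\equiv g'$ if $g-g'$ is a real linear combination of the
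entries of ${\bf f}$. Let $N_x$ be the span of the gradients of these entries at $x$, and let $\pi$ be the orthogonal
projection onto $N_x$. At all points considered below, $X$ is smooth and $N_x$ is its normal space.
For $u=x+w$ we have $\|y-u\|^2-\|x-u\|^2=\|z\|^2-2\ip zw$.

\begin{definition}
The \emph{cell} $S_x$ is the set of points $x+w$ such that
\begin{equation}\label{eq:cert}
\|z\|^2-2\ip zw\ \equiv\ H(z)
\end{equation}
for some positive definite quadratic form $H$. The \emph{SDP radius} $\rho(x)$ is the supremum
of all $r$ such that $x+w\in S_x$ whenever $w\in N_x$ and $\|w\|<r$.
\end{definition}

The form $H$ is the quadratic part of the Lagrangian. Hence the union of the cells is the region
$\mathcal R^{ed}_{\bf f}$ of \cite[Definition~3.2]{CHS}. For $u\in S_x$, the SDP has the unique
solution $(1,x)(1,x)^T$, strict complementarity holds, and $x$ is the unique nearest point to $u$.

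The point $x$ is nearest to $x+w$ if and only if $\|z\|^2\ge2\ip zw$ on $X$. So the largest normal ball
around $x$ in the Voronoi cell of $x$ has radius
\[
\tau(x)\ =\ \inf_{y\in X,\ \pi(y-x)\neq0}\ \frac{\|y-x\|^2}{2\,\|\pi(y-x)\|}.
\]
We call this the \emph{reach at $x$}. For a closed submanifold, $\inf_x\tau(x)$ is the reach of
Federer \cite[Theorem~4.18]{Fed}. We always have $\rho(x)\le\tau(x)$. For the cones studied below, both
numbers scale with $\|x\|$.

\begin{lemma}\label{lem:gamma}
\begin{itemize}
\item[(a)] If \eqref{eq:cert} holds with $H\succeq0$, then $x+\theta w\in S_x$ for $0\le\theta<1$.
\item[(b)] Let $B:\RR^n\to N_x$ be a homogeneous quadratic map with $\ip zw\equiv\ip{B(z)}w$ for all
$w\in N_x$. Set $\gamma=\max_{\|z\|=1}\|B(z)\|$. Then $\rho(x)\ge1/(2\gamma)$.
\item[(c)] For $B$ as in (b) and any unit tangent vector $t$ at $x$, we have $\tau(x)\le1/(2\|B(t)\|)$.
\end{itemize}
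\end{lemma}

\begin{proof}
For (a) use the form $(1-\theta)\|z\|^2+\theta H(z)$. For (b) use $\|z\|^2-2\ip{B(z)}w$.
For (c) take a curve in $X$ with $z=st+O(s^2)$. Along it, $\pi(z)=B(z)=s^2B(t)+O(s^3)$.
\end{proof}

Part (b) is a coordinate-free form of the bound in \cite{CAPT}. If the gradients of ${\bf f}$ are independent,
then $B$ and $H$ are unique and $\rho(x)=1/(2\gamma)$. For square systems, $\gamma$ is Smale's invariant from the
theory of Newton's method \cite{BCSS}. If the gradients are dependent, the task is to choose $B$ well.

\begin{example}[Four points]
Let ${\bf f}=(y_1-y_1^2-2ay_1y_2,\ y_2-y_2^2)$ with $a\ge1$. The variety consists of $(0,0)$, $(1,0)$, $(0,1)$
and $(1-2a,1)$, so $\tau(0)=1/2$. Evaluating $B$ at $(1,1)/\sqrt2$ gives $\rho(0)\le1/(2a+1)$.
Thus the ratio $\rho/\tau$ can be arbitrarily small.
\end{example}

In Sections \ref{s:3}--\ref{s:5}, the tuple ${\bf f}$ spans all real polynomials of degree at most two that
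vanish on $X$. A Hermitian space is regarded as a real space with inner product $\re\ip{\cdot}{\cdot}$.
Hermitian products are linear in the first argument.

\section{Homogeneous Varieties}\label{s:3}

Let $G$ be a connected complex semisimple group with Lie algebra $\g$ and compact form $K$.
Let $V$ be an irreducible representation with highest weight $\lambda\ne0$, with a $K$-invariant Hermitian
product. Fix a unit highest weight vector $v$. The \emph{homogeneous variety} is the cone
$X=G\cdot v\cup\{0\}$. It is cut out by quadrics \cite{Lic}, and $K$ acts transitively on its unit vectors.
A \emph{real form} of $X$ is its intersection with the fixed space $V_\RR$ of an antiunitary involution of $V$
that preserves $X$. We view it as a variety in $V_\RR$. The split real form of $G$ gives the \emph{split form} of $X$.
Its unit vectors are equivalent, up to sign, under the real points of $K$. Real rank-one tensors and real Grassmannians are split forms.

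\begin{theorem}\label{thm:main}
Let $X$ be a homogeneous variety or a real form of one. Then
\[
\rho(x)\ >\ \|x\|/\sqrt2\qquad\text{for all }x\in X\setminus\{0\}.
\]
In particular, every $u$ with $\dist(u,X)^2\le\frac13\|u\|^2$ lies in the SDP-exact region.
\end{theorem}

The proof needs some notation. Fix an invariant inner product $(\cdot,\cdot)$ on $i\,{\rm Lie}(K)$, and use it to regard weights as elements
of that space. An orthonormal basis acts on $V$ by Hermitian operators $\xi_a$.
The \emph{moment map} $\mu(z)$ has coordinates $\ip{\xi_az}z$, and $\mu(v)=\lambda$. We set
\[
D\,=\,\|\lambda\|^2-\sum_a\ip{\xi_av}v\,\xi_a\ \text{ on }V,\qquad
\Delta\,=\,\|\lambda\|^2-\sum_a\xi_a\otimes\xi_a\ \text{ on }V\otimes V .
\]
The operator $D$ acts on the weight $\nu$ by $(\lambda,\lambda-\nu)$. Since $\|\nu\|\le\|\lambda\|$, it is positive
semidefinite with kernel $\CC v$. It preserves the tangent space $\g v\ni v$ and the normal space
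$N=(\g v)^\perp$, and it is invertible on $N$. We write $T=\g v\cap v^\perp$.

The operator $\Delta$ commutes with $G$ and with the flip of the two factors. The Casimir $\sum\xi_a^2$ acts on the
module of highest weight $\nu$ by $(\nu,\nu+2\delta)$, where $\delta$ is half the sum of the positive roots.
So $\Delta$ acts on a constituent of $V\otimes V$ of highest weight $\nu$ by
$\frac12(2\lambda-\nu,\,2\lambda+\nu+2\delta)\ge0$. Thus $\Delta\succeq0$, and $\Delta(y\otimes y)=0$ for $y\in X$.
These are Kostant's quadrics \cite{Lic}.

We rescale $\Delta$ on each weight space. The operator $D_2=D\otimes1+1\otimes D$ commutes with $\Delta$, and
its kernel $\CC\,v\otimes v$ lies in $\ker\Delta$. Writing $D_2^+$ for its pseudoinverse, we define
\begin{equation}\label{eq:Phi}
\Phi\ =\ \Delta D_2^{+}\ =\ \int_0^\infty e^{-sD_2/2}\,\Delta\,e^{-sD_2/2}\,ds .
\end{equation}
Then $\Phi\succeq0$ and $\ker\Phi=\ker\Delta$. Put $v\odot z=\frac12(v\otimes z+z\otimes v)$, and define the quadratic map $B:V\to N$ by
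\[
\ip{B(z)}w\ =\ -\ip{\Phi(z\otimes z)}{v\odot w}\qquad\text{for }w\in N .
\]

\begin{proposition}\label{prop:identity}
For $w\in N$, the quadric $\ip zw-\ip{B(z)}w$ vanishes whenever $v+z\in X$. For all $z\in V$ we have
\begin{equation}\label{eq:key}
2\|B(z)\|^2\ \le\ \|z\|^4-|\ip zv|^4-\Psi(z),\qquad
\Psi(z):=\int_0^\infty\bigl\|\,\mu(z_s)-\|z_s\|^2\lambda\,\bigr\|^2ds,
\end{equation}
where $z_s=e^{-sD/2}z$. Equality holds for $z\in T$.
\end{proposition}

\begin{proof}
Let $z\in V$ and $n\in N$. The definitions give $\ip{\Delta(v\otimes z)}{v\otimes n}=\ip{Dz}n$.
Also $\ip{\Delta(z\otimes v)}{v\otimes n}=0$, because $n$ is orthogonal to $v$ and to every $\xi_av$.
Since $D_2^+(v\otimes w)=v\otimes D^{-1}w$, we obtain
\begin{equation}\label{eq:pairing}
\ip{\Phi(v\odot z)}{v\odot w}\ =\ \tfrac12\ip zw\qquad\text{for }z\in V,\ w\in N .
\end{equation}
For $y=v+z$ it follows that $\ip{\Phi(y\otimes y)}{v\odot w}=\ip zw-\ip{B(z)}w$. This vanishes on $X$.

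The Cauchy--Schwarz inequality for $\Phi$, together with \eqref{eq:pairing} for $z=w$, gives
\begin{equation}\label{eq:CS}
2\|B(z)\|^2\ \le\ \ip{\Phi(z\otimes z)}{z\otimes z}.
\end{equation}
We evaluate the right side with \eqref{eq:Phi}. Using $\ip{Dz}z=\|\lambda\|^2\|z\|^2-(\lambda,\mu(z))$, we find
\[
\ip{\Delta(z\otimes z)}{z\otimes z}\ =\ \|\lambda\|^2\|z\|^4-\|\mu(z)\|^2
\ =\ 2\|z\|^2\ip{Dz}z-\bigl\|\mu(z)-\|z\|^2\lambda\bigr\|^2 .
\]
Replace $z$ by $z_s$ and integrate. The first term on the right becomes $-\frac d{ds}\|z_s\|^4$, and $z_s$ tends to
$\ip zv\,v$. This proves \eqref{eq:key}.

For $t\in T$, take a curve $y=v+st+s^2b+O(s^3)$ in $X$. By the first claim, $\pi(b)=B(t)$.
The coefficients of $s$ and $s^2$ in $y\otimes y$ show that $\ker\Phi$ contains $v\odot t$ and
$t\otimes t+2v\odot b$. As $t$ is arbitrary, it contains $v\odot\g v$, and hence also $t\otimes t+2v\odot B(t)$.
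Now \eqref{eq:pairing} gives equality in \eqref{eq:CS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider first the complex variety. We may assume $x=v$. We have
\begin{equation}\label{eq:component}
\bigl(\lambda,\ \mu(z)-\|z\|^2\lambda\bigr)\ =\ -\ip{Dz}z ,
\end{equation}
so $\Psi(z)>0$ unless $z\in\CC v$. Hence \eqref{eq:key} gives $2\|B(z)\|^2<1$ for all unit vectors $z$. By compactness,
$\gamma<1/\sqrt2$. Lemma~\ref{lem:gamma}(b) yields $\rho(v)>1/\sqrt2$.

At a nonzero point $x$ of a real form, the involution preserves the tangent space of the complex variety. The real normal space is therefore
$N_x\cap V_\RR$. For $w$ in that space, we restrict the identity \eqref{eq:cert} to $V_\RR$.

Finally, let $u\ne0$ satisfy the distance bound, and let $x$ be a nearest point. Then $x\ne0$, and
$w=u-x$ is normal at $x$. In particular $w\perp x$, so $\|w\|^2\le\frac12\|x\|^2$ and $u\in S_x$. The case $u=0$ is trivial.
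\end{proof}

The equality in Proposition~\ref{prop:identity} shows that little is lost. Recall that distinct roots are
\emph{strongly orthogonal} if neither their sum nor their difference is a root or zero.

\begin{corollary}\label{cor:sandwich}
Let $\beta_1,\dots,\beta_r$ be strongly orthogonal positive roots with $d_i=\lambda(\beta_i^\vee)>0$.
Suppose $d=\sum d_i\ge2$. At every unit vector of $X$, or of its split form,
\[
\frac1{\sqrt2}\ <\ \rho\ \le\ \tau\ \le\ \sqrt{\frac d{2d-2}} .
\]
\end{corollary}

\begin{proof}
Let $t_i\in T$ be a real unit vector of weight $\lambda-\beta_i$, and put $t=\sum\sqrt{d_i/d}\;t_i$.
No difference $\beta_i-\beta_j$ is a root, so $\mu(t_s)$ has no cross terms. Thus
$\mu(t_s)-\|t_s\|^2\lambda=-\sum(d_i/d)\,e^{-s(\lambda,\beta_i)}\beta_i$. The $\beta_i$ are orthogonal, and hence
\[
\Psi(t)\ =\ \sum_i\frac{d_i^2}{d^2}\cdot\frac{\|\beta_i\|^2}{2(\lambda,\beta_i)}\ =\ \sum_i\frac{d_i}{d^2}\ =\ \frac1d .
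\]
So $\|B(t)\|^2=(d-1)/(2d)$. Now apply Lemma~\ref{lem:gamma}(c).
\end{proof}

Replacing $\lambda$ by a large multiple makes $d$ large. So the constant in Theorem~\ref{thm:main} is optimal,
even among the embeddings of one fixed flag variety.

We note a consequence in differential geometry. For second Betti number one it is due to Itoh \cite{Ito},
and further cases were treated by Lohove \cite{Loh}.

\begin{corollary}
Every $K$-invariant K\"ahler metric on a flag manifold $G/P$ has positive holomorphic sectional curvature.
For the Fubini--Study metric on $\PP(X)$, the curvature in a unit direction $t\in T$ equals $4\Psi(t)$.
\end{corollary}

\begin{proof}
The second fundamental form of $\PP(X)$ in direction $t$ is $2B(t)$. By the Gauss equation, the curvature is
$4-8\|B(t)\|^2=4\Psi(t)$. Let $D_0$ be the least positive value of $(\lambda,\beta)$ on the roots $\beta$.
Then $D\succeq D_0$ on $T$, and \eqref{eq:component} gives
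\[
\Psi(t)\ \ge\ \frac{D_0}{\|\lambda\|^2}\int_0^\infty\|t_s\|^2\ip{Dt_s}{t_s}\,ds\ =\ \frac{D_0}{2\|\lambda\|^2}.
\]
The invariant K\"ahler metrics on $G/P$ are parametrized linearly by the points $\lambda$ in an open face of the
Weyl chamber \cite[Chapter~8]{Bes}. On that face, our bound and the minimal curvature are both continuous and homogeneous of degree $-1$.
So the bound extends from integral $\lambda$ to all $\lambda$.
\end{proof}

\section{From Rank-One Tensors to Symmetric Spaces}\label{s:4}

We now close the gap in Corollary~\ref{cor:sandwich} for the most familiar examples.
Call $X$ \emph{Hermitian symmetric} if there is a grading $\g=\g_{-1}\oplus\g_0\oplus\g_1$, compatible with the root
decomposition, such that $\g_0\oplus\g_1$ is the stabilizer of the line $\CC v$. Products and Veronese embeddings
of such varieties are again of this kind.

We use Harish-Chandra's normal form \cite[Chapter~VIII, \S7 and Chapter~V, \S6]{Hel}. Among the roots of $\g_1$ there is
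a maximal strongly orthogonal set $\beta_1,\dots,\beta_r$ with the following property. Every element of
$\g_{-1}$ is conjugate, under the stabilizer of $\CC v$ in $K$, to $\sum c_if_i$ with $c_i\in\RR$.
Here $f_i$ is a root vector for $-\beta_i$, scaled so that $(f_i^*,\beta_i^\vee,f_i)$ is an $\mathfrak{sl}_2$-triple.
We set $d_i=\lambda(\beta_i^\vee)$, and we call $d=\sum d_i$ the \emph{order} of $X$.

\begin{theorem}\label{thm:sym}
Let $X$ be a Hermitian symmetric variety of order $d\ge2$, or its split form. For all $x\in X\setminus\{0\}$,
the SDP radius equals the reach:
\[
\rho(x)\ =\ \tau(x)\ =\ \sqrt{\frac d{2d-2}}\ \|x\| .
\]
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Variety & Order $d$\\
\midrule
Segre--Veronese variety of multidegree $(d_1,\dots,d_r)$ & $d_1+\dots+d_r$\\
Grassmannian ${\rm Gr}(k,n)$ in its Pl\"ucker embedding & $\min(k,n-k)$\\
Lagrangian Grassmannian ${\rm LG}(n,2n)$ & $n$\\
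Pure spinors for ${\rm Spin}(2n)$ & $\lfloor n/2\rfloor$\\
Quadrics and the Cayley plane & $2$\\
Freudenthal variety & $3$\\
\bottomrule
\end{tabular}
\caption{The SDP is exact when $\dist(u,X)^2<\frac d{3d-2}\|u\|^2$.}\label{tab}
\end{table}

Table~\ref{tab} lists the orders. Its first row is Example~\ref{ex:tensors}.

For the proof we use the orthogonal decomposition $V=\bigoplus_kV_k$, where $V_k=\g_{-1}^k\,v$.
Thus $T=V_1$ and $N=\bigoplus_{k\ge2}V_k$. We write $z=z_0v+z_1+z_2+\cdots$ with $z_0\in\CC$.
For $t\in V_1$, let $F_t\in\g_{-1}$ be the element with $F_tv=t$. The points $y_0\exp(F)v$ with $F\in\g_{-1}$ are dense in $X$,
and they satisfy $k\,y_0y_k=F_{y_1}y_{k-1}$. So Lemma~\ref{lem:gamma} applies to the map $B$ with components
\begin{equation}\label{eq:Bk}
B_k(z)\ =\ \tfrac1kF_{z_1}z_{k-1}-z_0z_k\qquad(k\ge2).
\end{equation}
In this section and the next, $B$ denotes this map. The following lemma is an elementary substitute
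for Yang's bound on fermion pair operators \cite{Yan}.

\begin{lemma}\label{lem:yang}
We have $V_k=0$ for $k>d$. For $2\le k\le d$ and $\|t\|=1$, the squared norm of $F_t:V_{k-1}\to V_k$ is at most
$\min(k-2/d,\ d-k+1)$.
\end{lemma}

\begin{proof}
We may assume $F_t=\sum c_if_i$, so $\sum d_ic_i^2=1$. The $r$ triples generate commuting copies of
$\mathfrak{sl}_2$. Under their sum, $V$ splits orthogonally into modules $\bigotimes_i\Sym^{m_i}\CC^2$.
Each is generated by a highest vector, which we choose to be a weight vector for $\g$. If it lies in $V_j$,
then its weight is $\lambda$ minus a sum of $j$ roots of $\g_1$.

Let $\beta$ be a root of $\g_1$. Since $\beta+\beta_i$ is not a root, $\beta(\beta_i^\vee)\ge0$, with equality only if
$\beta$ and $\beta_i$ are strongly orthogonal. By maximality, $\sum_i\beta(\beta_i^\vee)\ge1$.
Hence $m_i\le d_i$ and $m:=\sum m_i\le d-j$. The module occupies the degrees $j,\dots,j+m$. This proves the first claim.

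Embed the module isometrically in $(\CC^2)^{\otimes m}$. Then $F_t$ is the restriction of $F=\sum_{a=1}^m b_a\sigma_a$, where
$\sigma_a$ acts on the $a$-th factor by $e_0\mapsto e_1\mapsto0$. We have $\sum b_a^2=\sum m_ic_i^2\le1$, and it suffices to treat $\sum b_a^2=1$.
Grade $(\CC^2)^{\otimes m}$ by the number of factors $e_1$. Let $M_\ell$ be the squared norm of $F$ from degree $\ell-1$ to degree $\ell$.
We must bound $M_\ell$ for $\ell=k-j$, where we may assume $1\le\ell\le m$.

The commutator $F^*F-FF^*=\sum b_a^2[\sigma_a^*,\sigma_a]$ has norm at most one. Hence $|M_{\ell+1}-M_\ell|\le1$.
Since $M_{m+1}=0$, we get $M_\ell\le m-\ell+1\le d-k+1$. Next, $M_1=1\le k-2/d$.
If $m\ge2$, a unit vector $(p_1,\dots,p_m)$ of degree one satisfies
\[
\|Fp\|^2\ =\ 1+\Bigl|\sum b_ap_a\Bigr|^2-2\sum|b_ap_a|^2\ \le\ 1+\Bigl(1-\frac2m\Bigr)\Bigl|\sum b_ap_a\Bigr|^2\ \le\ 2-\frac2m .
\]
So $M_\ell\le\ell-2/m\le k-2/d$ for $\ell\ge2$.
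\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Put $\kappa^2=(d-1)/(2d)$. By Corollary~\ref{cor:sandwich} and Lemma~\ref{lem:gamma}(b), it is enough to show
$\|B(z)\|\le\kappa\|z\|^2$. The split form then follows by restriction, as before.

Lemma~\ref{lem:yang} gives $\|\frac12F_{z_1}z_1\|\le\kappa\|z_1\|^2$. For $k\ge3$ it gives
$\|\frac1kF_{z_1}z_{k-1}\|\le c\,\|z_1\|\|z_{k-1}\|$, where $c^2=\frac19\min(3-2/d,\ d-2)$. We have $c^2\le(d-2)/(2d)$:
use the first entry of the minimum if $d\ge5$, and the second if $d\le4$. Thus $\frac12+c^2\le2\kappa^2$.
By Cauchy--Schwarz,
\begin{align*}
\|B_2(z)\|^2&\ \le\ \bigl(\|z_1\|^2+2|z_0|^2\bigr)\bigl(\kappa^2\|z_1\|^2+\tfrac12\|z_2\|^2\bigr),\\
\|B_k(z)\|^2&\ \le\ \bigl(\|z_1\|^2+2|z_0|^2\bigr)\bigl(c^2\|z_{k-1}\|^2+\tfrac12\|z_k\|^2\bigr)\qquad(k\ge3).
\end{align*}
Summing over $k$ yields
\begin{equation}\label{eq:product}
\|B(z)\|^2\ \le\ \bigl(\|z_1\|^2+2|z_0|^2\bigr)\Bigl(\kappa^2\|z_1\|^2+\bigl(\tfrac12+c^2\bigr)\|\pi z\|^2\Bigr).
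\end{equation}
This is at most $\kappa^2(\|z_1\|^2+2|z_0|^2)(\|z_1\|^2+2\|\pi z\|^2)$. The two factors in parentheses have mean $\|z\|^2$,
so their product is at most $\|z\|^4$.
\end{proof}

\section{Veronese Embeddings of Smooth Varieties}\label{s:5}

Equality of radius and reach does not require symmetry. Let $\KK$ be $\RR$ or $\CC$. Let $Y\subset\PP^n(\KK)$ be the set of
$\KK$-points of a projective variety of pure positive dimension that is smooth at all these points. We consider the cone
\[
X_d\ =\ \{\,s\,y^{\otimes d}\,:\,s\in\KK,\ [y]\in Y\,\}\ \subset\ V=\Sym^d\KK^{n+1}
\]
with the Frobenius norm. It is cut out by quadrics for large $d$ \cite{Mum}. Here is a metric version of that fact.

\begin{theorem}\label{thm:veronese}
There exists $d_0=d_0(Y)$ such that $\rho(x)=\tau(x)$ for all $d\ge d_0$ and all $x\in X_d\setminus\{0\}$.
\end{theorem}

The certificate from Section~\ref{s:4} almost works, but it can fail in one direction. We repair it with
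quadrics that vanish on all secant lines through $x$. This last step applies the corank-one perturbation
argument of \cite{CAPT} to the cone of secants.

\begin{proof}
All terms $O(\cdot)$ and $o(1)$ in $d$ are uniform in the choices made below. Quadratic forms are measured in the operator norm.

\smallskip\noindent\emph{Coordinates.}
After scaling and a unitary (for $\KK=\RR$, orthogonal) change of basis, $x=v=e_0^{\otimes d}$. Identify $V_k$ isometrically with $\Sym^k\KK^n$, so that
$(1,\xi)^{\otimes d}$ has components $\omega_k\,\xi^{\otimes k}$ with $\omega_k=\binom dk^{1/2}$.
Let $B$ be the map \eqref{eq:Bk} for the full Veronese cone. Then $B_2(z)=\kappa\,z_1\otimes z_1-z_0z_2$, and $\kappa=1/\sqrt2-o(1)$.

Choose polynomials $g_1(\xi),\dots,g_c(\xi)$ that vanish on $Y$, have orthonormal linear parts, and cut out $Y$ in a ball around $\xi=0$.
By compactness of $Y$, we can bound their degrees and coefficients, and fix the radius of the ball, independently of $x$.
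For large $d$, define a linear map $\ell:V\to\KK^c$ by $\ell((1,\xi)^{\otimes d})=\sqrt d\,g(\xi)$.
It vanishes on $X_d$, it does not involve $z_0$, and
\[
\ell(z)\ =\ g'(0)\,z_1+O(d^{-1/2})\,\|z_2+\dots+z_d\| .
\]
The tangent space of $X_d$ at $v$ is $\KK v\oplus T$, where $T=\ker g'(0)\subset V_1$.
A curve in $X_d$ with unit velocity $t\in T$ has $V_2$-component $\kappa s^2\,t\otimes t+O(s^3)$. Hence $\tau(v)\le1/(2\kappa)$.

Let $w$ be a normal vector with $\|w\|\le\tau(v)$. By Lemma~\ref{lem:gamma}(a), it suffices to obtain \eqref{eq:cert} with a positive semidefinite form.
Subtract from $\ip\cdot w$ the combination of entries of $\ell$ that cancels its $V_1$-part. The result is $\ip\cdot{w'}$, where
$w'\in\bigoplus_{k\ge2}V_k$ and $\|w'\|\le1/\sqrt2+o(1)$. Then \eqref{eq:cert} holds for
\[
H(z)\ =\ \|z\|^2-2\re\ip{B(z)}{w'} .
\]
For $z\in X_d-v$ we have $2|\ip{B(z)}{w'}|=2|\ip zw|\le\|z\|^2$. So $H$ is nonnegative on the
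\emph{secant cone} $Z$, which is the closure of $\KK\cdot(X_d-v)$.
If $H$ is positive definite on $\ker\ell$, then we add a large multiple of $\|\ell(z)\|^2\equiv0$ and we are done.

\smallskip\noindent\emph{The critical direction.}
Otherwise $H(p)\le0$ for some unit vector $p\in\ker\ell$. Since $\|B(p)\|\le1/\sqrt2$, this forces
$\|B(p)\|=1/\sqrt2-o(1)$ and $w'=B(p)+o(1)$. Write $p'=p_2+\dots+p_d$.
In \eqref{eq:product} the two coefficients are at most $\frac12$ and $\frac56$, so
\[
\|B(p)\|^2\ \le\ \tfrac12-\tfrac12\bigl(|p_0|^2-\|p'\|^2\bigr)^2-\tfrac16\|p'\|^2\bigl(1+|p_0|^2-\|p'\|^2\bigr).
\]
Hence $p_0$ and $p'$ are $o(1)$. As $\ell(p)=0$, we get $p=t+o(1)$ for a unit vector $t\in T$. Therefore $w'=t\otimes t/\sqrt2+o(1)$.
Take $t$ as the first basis vector of $\KK^n$. Put $a=\ip{z_1}t$ and $b=\ip{z_2}{t\otimes t}$. Then $H=H_0+o(1)$, where
\begin{equation}\label{eq:H0}
H_0(z)\ =\ \|z\|^2-\re(a^2)+\sqrt2\,\re(z_0b)\ \ge\ \bigl(1-\tfrac1{\sqrt2}\bigr)\dist(z,\RR t)^2,\qquad H_0(t)=0 .
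\end{equation}

\smallskip\noindent\emph{Quadrics for the secant cone.}
Let $h\in\KK^n$ be the first column of the symmetric matrix $z_2$. Let $Q(z)$ be the quadratic map with the following components:
\begin{itemize}\itemsep0pt
\item the part of $\,ah-bz_1$ in $t^\perp$;
\item the part of $\,az_2-\Sym(z_1\otimes h)$ in $\Sym^2(t^\perp)$;
\item $az_k-\frac{\omega_k\omega_1}{\omega_{k-1}\omega_2}\Sym(z_{k-1}\otimes h)$ for $3\le k\le d$;
\item $a\,\ell(z)$.
\end{itemize}
Substitution shows that $Q$ vanishes on $X_d-v$. The coefficients in the third item are at most one, so
$\|Q(z)\|=O(\|z\|^2)$. We have $Q(t)=0$. The derivative of $Q$ at $t$ returns the part of $h$ in $t^\perp$, the part of $z_2$ in
$\Sym^2(t^\perp)$, the tensors $z_3,\dots,z_d$, and $\ell(z)$. It has a right inverse of norm $O(1)$. The same then holds at
all points within some distance $r\le1/2$ of $t$, where $r$ does not depend on $d$.

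We claim that every zero $z$ of $Q$ with $\|z-t\|\le r$ lies in $Z$. Since $a\ne0$, the first two items give
$z_2=(b/a^2)\,z_1\otimes z_1$. If $b=0$, then $z_k=0$ for $k\ge2$ and $z_1\in T$. So $z$ is a tangent vector, and it lies in $Z$.
If $b\ne0$, put $\xi=\omega_1h/(\omega_2a)$. The equations give a scalar $s\neq0$ with $z_k=s\,\omega_k\xi^{\otimes k}$ for all $k\ge1$,
and they give $g(\xi)=0$. As $\xi=O(d^{-1/2})$, the point $(1:\xi)$ lies on $Y$. Thus $z\in X_d+\KK v\subset Z$.

\smallskip\noindent\emph{The correction.}
Minimize $H$ over the unit vectors $z$ with $Q(z)=0$ and $\|z-t\|\le r$. Let $e$ be a minimizer and $m=H(e)$.
By the claim, $0\le m\le H(t)=o(1)$. By \eqref{eq:H0}, $e=t+o(1)$. Thus $e$ is a local minimizer of $H(z)-m\|z\|^2$ on the cone $\{Q=0\}$.
The gradient of this form at $e$ is $o(1)$, so the Lagrange multiplier $\Lambda$ is $o(1)$ too. The form
\[
H(z)-m\|z\|^2-\re\ip{Q(z)}\Lambda\ =\ H_0(z)+o(1)\|z\|^2
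\]
has $e$ in its kernel. By \eqref{eq:H0} it is positive definite on the real hyperplane orthogonal to $t$, which does not contain $e$.
So it is positive semidefinite. Since $m\ge0$, the form $H-\re\ip Q\Lambda\equiv H$ is positive semidefinite as well.
\end{proof}

\begin{remark}
We have not proved that $\rho=\tau$ for all homogeneous varieties. Theorem~\ref{thm:veronese} gives this for large
multiples of any highest weight, and Corollary~\ref{cor:sandwich} gives $\rho>\sqrt{1-1/d}\;\tau$ in general.
The remaining cases are open.
\end{remark}

\section{Computing Beyond the Radius}\label{s:6}

We return to an arbitrary list ${\bf f}$ of quadrics, now with rational coefficients. When the reach is much larger than the SDP radius,
one might hope that another algorithm tolerates more noise. In the worst case, none does.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1$. Consider inputs $({\bf f},u)$ for which the variety of ${\bf f}$ is a single point $x$, and
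\[
\|u-x\|\ \le\ (1+\varepsilon)\,\rho(x).
\]
Unless ${\rm NP}={\rm RP}$, no randomized polynomial-time algorithm finds, on all such inputs, a point $u'$ with
$\|u'-x\|\le(1-\varepsilon)\|u-x\|$.
\end{theorem}

By Valiant and Vazirani \cite{VV}, we have ${\rm NP}={\rm RP}$ if a randomized polynomial-time algorithm finds the satisfying
assignment of every uniquely satisfiable 3-CNF formula. We reduce from that problem. The reduction combines the low-degree extension
\cite{BFLS} with local distributions in the style of Sherali and Adams \cite{SA}. The quantity that we estimate is akin to the
pseudoweight in linear programming decoding \cite{KV}.

Fix a constant $0<\eta\le1/4$ and an integer $k\geq 1$, to be chosen later. Take a uniquely satisfiable formula in $\nu$ variables.
Let $m\ge2$ be least with $m^m\ge\nu$, and let $q$ be a prime between $m^2/\eta$ and $2m^2/\eta$. Then $q^m$ is polynomial in $\nu$.
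Set $S=\FF_q^m$, and identify the variables with distinct points of the grid $\{0,\dots,m-1\}^m\subset S$.
A \emph{constraint} is a set $A\subset S$ together with a list of allowed maps $A\to\FF_q$. We use these constraints:
\begin{itemize}\itemsep0pt
\item each axis-parallel line, with the polynomials of degree less than $m$;
\item each grid point, with the values $0,1$ if it is a variable, and the value $0$ otherwise;
\item the variables of each clause, with the $0/1$ values that satisfy it;
\item the empty set, with the empty map.
\end{itemize}
Every function on the grid has a unique extension that obeys the line constraints. So exactly one function
$P^*:S\to\FF_q$ obeys all constraints. A map on a subset of $S$ is \emph{right} if it is a restriction of $P^*$, and \emph{wrong} otherwise.

A \emph{local system} assigns to each constraint a probability distribution on its allowed maps, in such a way that all constraints containing
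a point $s$ induce the same distribution $\phi_s$ on $\FF_q$. We set
\[
{\rm err}(s)=1-\phi_s(P^*(s)),\qquad{\rm var}(s)=1-\sum_{a\in\FF_q}\phi_s(a)^2 .
\]

\begin{lemma}\label{lem:local}
Suppose that some $\phi_s$ in a local system is concentrated on one wrong value. Then
$\avg_s{\rm err}(s)\ge1-\eta$ and $\avg_s{\rm var}(s)\ge1/4$.
\end{lemma}

\begin{proof}
Let $A$ be a line, and let $c,c'$ be independent samples from its distribution. Distinct allowed maps agree in fewer than $m$ of the $q$ points.
For $s\in A$ this gives
\begin{equation}\label{eq:line}
{\rm var}(s)\ \le\ \Pr(c\ne c')\ \le\ (1-m/q)^{-1}\avg_{s'\in A}{\rm var}(s') .
\end{equation}
The same holds for ${\rm err}$, with $P^*|_A$ in place of $c'$. Apply this in the $m$ directions in turn. Since $(1-m/q)^m\ge1-\eta$,
each of the two functions has average at least $1-\eta$ times its maximum. This proves the first claim.

If the second claim fails, then ${\rm var}(s)<1/3$ for all $s$. So each $\phi_s$ gives probability more than $2/3$ to some value $P(s)$.
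By the union bound, $P$ obeys every constraint on at most three points. On a line, \eqref{eq:line} gives
$\Pr(c\ne c')<1/2$. Some allowed map therefore has probability more than $1/2$, and it must agree with $P$.
Hence $P=P^*$, which contradicts the hypothesis.
\end{proof}

A \emph{window} is a pair $U=(A,\sigma)$ of a constraint and a tuple $\sigma\in S^k$. Its \emph{states} are the maps
$b:A\cup\sigma\to\FF_q$ that are allowed on $A$. Take one unknown $y_{U,b}$ for each window and each state. The list ${\bf f}$ consists of the equations
\begin{equation}\label{eq:system}
y_{U,b}^2=y_{U,b},\qquad\sum_by_{U,b}=1,\qquad\sum_{b\text{ extends }c}y_{U,b}\ =\sum_{b'\text{ extends }c}y_{U',b'} .
\end{equation}
Here $U,U'$ are any two windows, and $c$ is any map on the intersection of their underlying sets. Only polynomially many
of these equations are nontrivial. A solution selects one state per window, and these states glue to $P^*$. So \eqref{eq:system} has a unique solution $y^*$.

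Let $\Pi$ be the polytope of nonnegative solutions to the linear equations in \eqref{eq:system}. A point of $\Pi$ gives each window a
distribution on its states, and these agree on overlaps. For a point, tuple or window $E$, let $p_E$ be the probability that its state is wrong.
Put $p=\avg_sp_s$ and
\[
W_j\ =\ \avg_{\sigma\in S^j}\ \sum_{b\text{ wrong on }\sigma}\Pr(b)^2\qquad(1\le j\le k).
\]

\begin{lemma}\label{lem:spread}
At every point of $\Pi$, we have $p_\sigma\le p/(1-\eta)$ for all tuples $\sigma$ of length at most $k$, and
\[
W_k\ \le\ \frac{(3/4)^{k-1}+4\eta}{1-\eta}\ p^2 .
\]
\end{lemma}

\begin{proof}
Pad $\sigma$ to length $k$ by repeating an entry. Condition the windows $(A,\sigma)$ on a wrong state $b$ of $\sigma$ that has positive probability.
The result is a local system to which Lemma~\ref{lem:local} applies. Summing its first conclusion over $b$ gives
\begin{equation}\label{eq:flat}
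\avg_s\Pr(\sigma\text{ wrong},\ s\text{ right})\ \le\ \eta\,p_\sigma .
\end{equation}
Hence $p\ge(1-\eta)p_\sigma$. In particular, $W_1\le\avg_sp_s^2\le p^2/(1-\eta)$.

Now let $\sigma=(s_1,\dots,s_j)$ with $j<k$, and consider the wrong states of $(\sigma,s)$. By the second conclusion of Lemma~\ref{lem:local},
those that are wrong on $\sigma$ contribute at most $\frac34W_j$ to $W_{j+1}$. The others contribute at most
\[
\avg_{s_1,s}\Pr(s\text{ wrong},\ s_1\text{ right})^2\ \le\ \frac p{1-\eta}\cdot\eta p ,
\]
by \eqref{eq:flat} for the tuple $(s)$. So $W_{j+1}\le\frac34W_j+\eta p^2/(1-\eta)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Choose $\eta$ and $k$ so that
\[
\frac1{(1-\eta)^2}+\frac{(3/4)^{k-1}+4\eta}{1-\eta}+\eta\ \le\ 1+\varepsilon .
\]
There are $M=|S|^k$ windows with $A=\emptyset$. Give them the weight $\theta_U=1$. Give the $M'$ other windows a rational weight
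$\theta_U=\theta$ of inverse polynomial size, such that $8(q+k)^2M'\theta^2\le\eta$.
We take the numbers $\theta_Uy_{U,b}$ as Euclidean coordinates. Let $x$ be the point $y^*$ in these coordinates, and let $u=0$. Then
$\|x\|^2=M+M'\theta^2\le(1+\varepsilon)M$.

Write $z$ for the displacement from $x$, as before. The first two families in \eqref{eq:system} give
\[
\|z\|^2\ \equiv\ L(z)\ :=\ 2\sum_U\theta_U^2\,p_U ,
\]
where $p_U=\sum_{b\text{ wrong}}y_{U,b}$ is linear. On $\Pi$ we have $L\ge2Mp$, because $p_\sigma\ge p_{s_1}$.
On the other hand, the actual value of $\|z\|^2$ at a point of $\Pi$ is
\[
\|z\|^2\ =\ \sum_U\theta_U^2\Bigl(p_U^2+\sum_{b\text{ wrong}}y_{U,b}^2\Bigr)
\ \le\ M\Bigl(\frac{p^2}{(1-\eta)^2}+W_k\Bigr)+\eta p^2\ \le\ (1+\varepsilon)Mp^2 .
\]
Here we used Lemma~\ref{lem:spread}, and the union bound $p_U\le2(q+k)p$ for the windows of weight $\theta$. Therefore
\begin{equation}\label{eq:cone}
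L(z)\ \ge\ 2r\|z\|\quad\text{on }\Pi,\qquad\text{where }r=\sqrt{M/(1+\varepsilon)} .
\end{equation}

Let $\|w\|\le r$. The affine function $L(z)-2\ip zw$ is nonnegative on $\Pi$ and vanishes at $y^*$. By linear programming duality, it is
congruent to $\sum c_{U,b}\,y_{U,b}$, where $c_{U,b}\ge0$ and only wrong states occur. This sum is congruent to $\sum c_{U,b}\,y_{U,b}^2$,
which is a positive semidefinite form in $z$. By Lemma~\ref{lem:gamma}(a), $\rho(x)\ge r$. Since $\|u-x\|\le(1+\varepsilon)r$, the pair $({\bf f},u)$ is a valid input.

Suppose that an algorithm returns $u'$ as in the theorem. Then $\|u'-x\|<r$. Replace each $y_{U,b}^2$ by $y_{U,b}$ in the squared distance to $u'$.
We can compute the resulting affine function, and on $\Pi$ it equals $L(z)-2\ip z{u'-x}$ up to a constant. By \eqref{eq:cone},
its unique minimizer on $\Pi$ is $y^*$. Linear programming finds $y^*$, and hence the satisfying assignment, in polynomial time.
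\end{proof}

\begin{remark}
The system \eqref{eq:system} has more equations than unknowns. For $n$ quadrics in $n$ unknowns, the SDP finds a regular zero from any point at distance less than
$1/(2\gamma)$. We do not know whether this constant is optimal among polynomial-time algorithms for square systems.
\end{remark}

\end{document}
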